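\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\bl}{\bar\lambda}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qed}{\hfill$\square$}

\title{\bf Event-Triggered $\ell_2$ Formation Control for Heterogeneously Scheduled LPV Agents on Undirected Graphs with a Sharp Loss Factor $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper removes the assumption of homogeneous scheduling from the event-triggered formation control of polytopic linear parameter-varying (LPV) agents. The graph is fixed and undirected, the control input matrix is constant, and the performance weight is of first order. A linear matrix inequality (LMI) of single-agent size is given. It is feasible whenever a scheduled linear feedback of state and estimated formation error has the standard quadratic certificate for an $\ell_2$ gain $\gamma$ under homogeneous scheduling. Together with an explicit local filter, its solution guarantees exponential stability and a gain below $\sqrt2\,\gamma$ when the agents are scheduled independently. The trigger level is unchanged, and only an upper bound on the largest Laplacian eigenvalue is needed. With transmission at every step, the same filter construction comes arbitrarily close to $\sqrt2$ times the optimal centralized gain, or does better. No smaller universal factor is possible for identical deterministic controllers that see the network only through the formation error, even if they are nonlinear and time-varying.
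\end{abstract}

\section{Introduction}

Formation control for a multi-agent system (MAS) with identical linear agents can be reduced to problems of single-agent size by diagonalizing the graph Laplacian \cite{FM,MV}. For LPV agents, such as models of non-holonomic vehicles, this reduction requires that all agents have the same scheduling parameter at all times. One vehicle that turns differently from the others violates this requirement.

In \cite{SW} event-triggered formation control of LPV agents with zero-order hold is studied. In \cite{GSW} Gebhardt, Saadabadi and Werner admit interchangeable estimators and give a sufficient LMI condition for stability and $\ell_2$ performance. Their theorem assumes homogeneous scheduling, and the heterogeneous case is examined by simulation only.

Heterogeneous scheduling with time-triggered communication is treated in \cite{HEW,Hof} by sufficient conditions, which also cover switching or directed graphs. In \cite{SES} scalable synthesis conditions are derived for heterogeneous linear subsystems. In \cite{NLSS} linear agents are made almost identical by precompensators and exchange protocol states. In \cite{ACF} LMIs of fixed dimension yield practical synchronization of heterogeneous linear agents. In \cite{NO} the quadratic cost of event-triggered consensus of identical linear agents is bounded relative to a given time-triggered controller. None of these works appears to determine how much $\ell_2$ performance must be given up for heterogeneous scheduling.

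This paper answers that question for the network, trigger condition and performance measure of \cite{GSW}, with a constant control input matrix.
\begin{itemize}
\item Theorem \ref{t:1} admits arbitrary heterogeneous scheduling. It keeps the trigger level of the homogeneous design, loses less than a factor $\sqrt2$ in the gain, and does not involve the algebraic connectivity. Stability includes the agreement space.
\item The new LMI is feasible whenever the LMI of \cite{GSW} is. Under the hypothesis of \cite{GSW}, homogeneity can even be dropped without any loss. That hypothesis, however, never holds for a gain below the open-loop gain from the reference to the performance output (Proposition \ref{p:2}). Theorem \ref{t:1} can go below this barrier by an arbitrarily large factor.
\item Theorem \ref{t:2} considers transmission at every step. It shows that $\sqrt2$ is exactly the worst-case ratio between the best gain of identical deterministic controllers with formation-error feedback under heterogeneous scheduling and the best centralized gain under homogeneous scheduling.
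\end{itemize}
The controller is not the one of \cite{GSW}: the integrator is replaced by two local states of the dimension of the output. The proofs draw on several known ideas. Positive realness is used for heterogeneous networks in \cite{Arc,APGC,PM}. Network and single-agent $H_\infty$ performance are compared in \cite{LDC}. Convex single-agent LPV synthesis goes back to \cite{AGB}, and worst-case ratios between distributed and centralized designs are studied in \cite{LD}.

Section \ref{s:2} fixes the notation and section \ref{s:3} states the problem. The synthesis result is given in section \ref{s:4} and its sharpness in section \ref{s:5}. Section \ref{s:6} treats the dynamic unicycle, and section \ref{s:7} concludes. Proofs are collected in the appendix.

\section{Preliminaries and Notation}\label{s:2}

The Euclidean norm of a vector and the spectral norm of a matrix are written $|\cdot|$, and $(a,b)$ is a stacked vector. For signals, $\langle a,b\rangle_T=\sum_{k=0}^Ta_k^\top b_k$ and $\norm a_T^2=\langle a,a\rangle_T$, while $\norm a$ is the $\ell_2$ norm. The Laplacian $\cL$ of the fixed, undirected, weighted graph has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$, where $\lambda_N>0$. A bound $\bl\ge\lambda_N$ is assumed to be known. On stacked signals, $\cL$ stands for $\cL\otimes I$.

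Scalar filters $\Psi(\zz)$ act componentwise and start from rest unless stated otherwise. On the horizon $0,\dots,T$, causal filters are lower triangular Toeplitz matrices, which commute with each other and with $\cL$. If $\Psi$ is causal and stable, Parseval's identity gives $\norm{\Psi a}_T\le\norm\Psi_\infty\norm a_T$ and
\begin{equation}\label{e:PR}
\operatorname{Re}\Psi\ge c\text{ on the unit circle}\quad\Longrightarrow\quad\langle a,\Psi a\rangle_T\ge c\norm a_T^2 .
\end{equation}
A gain bound $\norm y\le g\norm u$ for an LPV system is called \emph{quadratic} if a fixed positive semi-definite quadratic form $V$ of the state satisfies $V_{k+1}-V_k+|y_k|^2\le g^2|u_k|^2$. By taking weighted sums of these forms, quadratic bounds multiply in series connections and add in parallel connections.

\section{Problem Formulation}\label{s:3}

\subsection{Agent Model}
The agents $i=1,\dots,N$ are governed by
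\begin{equation}\label{e:agent}
x^i_{k+1}=A(\theta^i_k)x^i_k+B_w(\theta^i_k)w^i_k+B_uu^i_k,\qquad y^i_k=C_y(\theta^i_k)x^i_k ,
\end{equation}
with $x^i_k\in\mathbb R^{n_x}$ and $y^i_k\in\mathbb R^{n_y}$. The matrices are affine in $\theta^i_k\in\Theta$, where $\Theta$ is a polytope with $s$ vertices. The convex coordinates are $\alpha_l(\theta)$, and the vertex matrices are $A^l$, $B_w^l$, $C_y^l$. The matrix $B_u$ is constant, as in the vehicle model of \cite{GSW}, so that scheduled feedback leads to a polytopic closed loop.

The scheduling is \emph{homogeneous} if $\theta^i_k=\theta^j_k$ for all $i,j,k$. It is \emph{heterogeneous} if the $N$ sequences in $\Theta$ are arbitrary.

\subsection{Event-Triggered Formation Control}
Let $r$ be the stacked reference, $\hat y^i$ the estimate of $y^i$ shared by agent $i$ and its neighbors, and $e^i=\hat y^i-y^i$. The formation error, its estimate and the performance output are
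\begin{equation}
\eta=\cL(r-y),\qquad\hat\eta=\cL(r-\hat y),\qquad z=W_z\eta,\qquad W_z(\zz)=\frac{\beta_z}{\zz+\alpha_z},
\end{equation}
with $|\alpha_z|<1$ and $\beta_z>0$. Transmissions enforce the trigger condition
\begin{equation}\label{e:ETC}
|e^i_k|^2\le\sigma|\hat\eta^i_k|^2\quad\text{for all }i,k .
\end{equation}
A \emph{local controller} is a deterministic causal map from $(x^i,\theta^i,\hat\eta^i,e^i)$ to $u^i$, which is the same for all agents. As in \cite{GSW}, the reference and the other agents reach the controller only through $\hat\eta^i$.

\subsection{Estimation}
A transmission of agent $i$ resets $e^i_k$ to zero. The results use no property of the estimator other than (\ref{e:ETC}). They therefore apply to zero-order hold and open-loop estimation, and to closed-loop estimation when the estimator models the controller given below.

\subsection{Problem Statement}
Let $f=(r,w)$. The network \emph{has gain at most} $\Gamma$ if, from zero initial state,
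\begin{equation}\label{e:gain}
\norm z\le\Gamma\norm f\quad\text{for all }f\in\ell_2 ,
\end{equation}
for all admitted scheduling sequences and all errors satisfying (\ref{e:ETC}). It is \emph{exponentially stable} if, for $f=0$, the vector $X_k$ of all agent and controller states obeys $|X_k|\le c\,\varsigma^k|X_0|$ with fixed $c$ and $\varsigma<1$. The task is to find a local controller that achieves stability and a small gain under heterogeneous scheduling.

\section{Controller Synthesis}\label{s:4}

Each agent has an inner loop that follows a command $\rho$. With the agent index omitted, it is
\begin{equation}\label{e:inner}
\begin{bmatrix}u_k\\ \zeta'_k\end{bmatrix}=\sum_{l=1}^s\alpha_l(\theta_k)\left(F^l\begin{bmatrix}x_k\\ \zeta_k\end{bmatrix}+D^l\rho_k\right),\qquad
\zeta_{k+1}=\zeta_k'+H\big(x_{k+1}-A(\theta_k)x_k-B_uu_k\big),
\end{equation}
where $\zeta_k\in\mathbb R^{n_y}$. This is a causal controller with state $\zeta-Hx$. Consider the inequalities
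\begin{equation}\label{e:LMI}
\begin{bmatrix}
S\\
0&\mu I&&&*\\
0&0&tI\\
A^l_{\rm OL}S+B_F[K^l\;\,0]&-B_FD^l&B_f^l&S\\
-\bl[C_y^l\;\,0\;\,0]S&-\bl I&\bl[I\;\,0]&0&\sigma_xI\\
\bl[0\;\,I\;\,I]S&0&0&0&0&I
\end{bmatrix}>0,\qquad l=1,\dots,s,
\end{equation}
where $*$ stands for the symmetric part, $S=\operatorname{diag}(S_1,S_2)$ has symmetric blocks of sizes $n_x+n_y$ and $n_y$, and
\[
A^l_{\rm OL}=\begin{bmatrix}A^l&0&0\\0&0&0\\-\beta_zC_y^l&-\alpha_zI&-\alpha_zI\end{bmatrix},\quad
B_F=\begin{bmatrix}B_u&0\\0&I\\0&-I\end{bmatrix},\quad
B^l_f=B_F[D^l\;\,0]+\begin{bmatrix}0&B_w^l\\0&HB_w^l\\ \beta_zI&-HB_w^l\end{bmatrix}.
\]
These are LMIs in $S_1,S_2,K^l,D^l,H$ and the scalars $\mu,t,\sigma_x$. A solution defines
\begin{equation}\label{e:par}
F^l=K^lS_1^{-1},\qquad\gamma=\sqrt t,\qquad\sigma=\frac1{\mu\sigma_x},\qquad\epsilon=\bl\sqrt\sigma .
\end{equation}
It is shown in the appendix that $\epsilon<1$. Set
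\begin{gather*}
\hat\epsilon=\frac{\epsilon}{2-\epsilon},\qquad\phi=\frac3{3+2\epsilon},\qquad\kappa=1+\frac\phi2,\qquad\nu=\frac{\mu}{\gamma^2(1-\epsilon^2)},\\
\omega_\pm=\sqrt{\frac{\bl^2\beta_z^2}{\gamma^2}+\nu\epsilon^2(1\pm\alpha_z)^2},\qquad
\Omega(\zz)=\frac{\omega_+(\zz+1)+\omega_-(\zz-1)}{2(\zz+\alpha_z)},\qquad\Phi=\frac{\Omega}{1+\Omega}.
\end{gather*}
Agent $i$ generates its command with the first-order filter $\Phi$:
\begin{equation}\label{e:outer}
h^i=\frac{\hat\eta^i}{\bl}+\frac{e^i}2,\qquad
\xi^i=\Phi\big(y^i+\kappa(1-\hat\epsilon^2)h^i\big),\qquad
\rho^i=\frac{\xi^i-\epsilon^2y^i}{1-\epsilon^2}.
\end{equation}

\begin{thm}\label{t:1}
Suppose that (\ref{e:LMI}) holds. Let any number of agents (\ref{e:agent}) use the controller (\ref{e:inner}), (\ref{e:par}), (\ref{e:outer}) on any fixed undirected graph with $\lambda_N\le\bl$, with any estimator that ensures (\ref{e:ETC}). Then, under heterogeneous scheduling, the network is exponentially stable and has gain at most
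\[
\gamma\sqrt{\frac{6+4\epsilon}{3+4\epsilon}}<\sqrt2\,\gamma .
\]
The stability constants do not depend on $N$ or on the graph.
\end{thm}
\emph{Proof:} See appendix.

\medskip
To interpret (\ref{e:LMI}), attach to one agent the filter $\tilde z_{k+1}=-\alpha_z\tilde z_k+\beta_z(p_k-y_k)$, where $p$ is a reference. Consider the inequality
\begin{equation}\label{e:D}
V_{k+1}-V_k+\bl^2|\tilde z_k|^2+\mu\epsilon^2|\rho_k-y_k|^2<\gamma^2\big(|p_k|^2+|w_k|^2\big)+\mu|p_k-\rho_k|^2 .
\end{equation}
It is required for all $\theta_k\in\Theta$ and all values of the state and of $p_k,\rho_k,w_k$ that are not all zero.

Suppose that the scheduling is homogeneous, $\bl=\lambda_N$, and the agents use a linear feedback of $(x^i,\hat\eta^i)$. The network mode of the eigenvalue $\lambda_N$ is then such a single-agent loop, where $p$ and $p-\rho$ are the components of $r$ and $e$. Thus (\ref{e:D}) is the restriction to this mode of the standard quadratic certificate
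\[
V_{k+1}-V_k+|z_k|^2<\gamma^2|f_k|^2+\mu\big(|e_k|^2-\sigma|\hat\eta_k|^2\big),
\]
which is used in \cite{GSW} with $\mu=1$. The LMI loses nothing against this certificate.

\begin{prop}\label{p:1}
For given $\gamma,\mu,\sigma>0$, (\ref{e:LMI}) is feasible if and only if (\ref{e:D}) holds for some fixed positive definite quadratic form $V$ and some linear controller of any order, with input $(x,\rho)$ and matrices depending on $\theta_k$.
\end{prop}

The LMI \cite[(19)]{GSW} at the eigenvalue $\lambda_N$ has the pattern of (\ref{e:LMI}) with $\mu=1$. It is written for the state $(x,\zeta,\tilde z)$ of the loop with
\[
\zeta_{k+1}=\zeta_k+\lambda_N(\rho_k-y_k),\qquad u_k=K_1^l(G^l_1)^{-1}(x_k,\zeta_k)
\]
at vertex $l$. There $S$ is unstructured and the leading block is $G^l+G^{l\top}-S$, where $G^l=\operatorname{diag}(G^l_1,G^l_2)$. In the rest of the first block column, $G^l$ replaces $S$. Let $G^l_x$ and $K^l_x$ be the blocks of $G_1^l$ and $K_1^l$ that belong to $x$.

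\begin{prop}\label{p:2}
Suppose that the LMI of \cite{GSW} holds at the eigenvalue $\lambda_N=\bl$ for $l=1,\dots,s$, with values $\gamma$ and $\sigma$. Then:
\begin{enumerate}
\item[(a)] (\ref{e:LMI}) is feasible with the same $\gamma$ and $\sigma$.
\item[(b)] The feedback $u^i_k=\sum_l\alpha_l(\theta^i_k)K^l_x(G_x^l)^{-1}x^i_k$, which needs no communication, gives exponential stability and gain at most $\gamma$ under heterogeneous scheduling.
\item[(c)] $\gamma\ge\lambda_N\norm{W_z}_\infty$.
\end{enumerate}
\end{prop}
Statement (c) limits what the LMI of \cite{GSW} can certify, not how well its controllers actually perform. The next result provides explicit feasible values for (\ref{e:LMI}), which can lie below this limit.

\begin{prop}\label{p:3}
Suppose that a controller as in Proposition \ref{p:1} makes the agent quadratically stable and yields quadratic gain bounds
\[
\norm{W_z(\rho-y)}\le g_1\norm{W_z}_\infty\norm{(\rho,w)},\qquad\norm{\rho-y}\le g_2\norm{(\rho,w)}
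\]
with $g_1,g_2>0$. Then (\ref{e:LMI}) is feasible for all $\sigma>0$ and $\gamma$ with
\[
\epsilon g_2<1,\qquad\gamma>\bl\norm{W_z}_\infty\frac{g_1+\epsilon g_2}{1-\epsilon g_2}.
\]
\end{prop}
\emph{Proofs of Propositions \ref{p:1}--\ref{p:3}:} See appendix.

\section{The Cost of Heterogeneous Scheduling}\label{s:5}

In this section the agents transmit at every step, so that $e=0$. Controllers may be nonlinear and time-varying, and they are judged by (\ref{e:gain}) alone. Let $\gamma_{\rm hom}$ be the infimal gain under homogeneous scheduling over all centralized causal maps $(x,\theta,r)\mapsto u$. Let $\gamma_{\rm het}$ be the infimal gain under heterogeneous scheduling over all local controllers.

\begin{thm}\label{t:2}
\begin{enumerate}
\item[(a)] For all agents (\ref{e:agent}) and every fixed undirected graph, $\gamma_{\rm hom}\le\gamma_{\rm het}\le\sqrt2\,\gamma_{\rm hom}$.
\item[(b)] For every $\delta>0$ there are an agent with five states and scalar $u,w,y$, a weight with $\norm{W_z}_\infty\ge1/\delta$, and a complete graph with $\lambda_2=\lambda_N=\bl=1$, such that
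\begin{itemize}
\item (\ref{e:LMI}) is feasible with $\gamma=1+\delta$ and some $\sigma>0$,
\item a local controller has gain at most $1+\delta$ under homogeneous scheduling, and
\item $\gamma_{\rm het}\ge\sqrt2-\delta$.
\end{itemize}
\end{enumerate}
\end{thm}
\emph{Proof:} See appendix.

\medskip
The error $e=0$ satisfies (\ref{e:ETC}) for every $\sigma$. Hence no choice of local controller allows a smaller universal constant than $\sqrt2$ in Theorem \ref{t:1}. In the example of part (b), Theorem \ref{t:1} certifies the gain $\sqrt2(1+\delta)$, while the LMI of \cite{GSW} cannot certify less than $1/\delta$. It is not claimed that the factor in Theorem \ref{t:1} is optimal at each fixed $\epsilon>0$.

\section{Application to a Non-Holonomic Vehicle}\label{s:6}

The discretized unicycle of \cite{GSW}, with handle length $d$ and an input disturbance, is
\[
y_{k+1}=y_k+T_sv_k+\frac{T_s\theta_k}dJy_k,\qquad v_{k+1}=v_k+T_sB(u_k+w_k),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
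\]
Here $v=(v_n,v_t)$, $\theta=v_t$, and $B$ is an invertible diagonal matrix. As $\theta$ is a state, the bounds apply to trajectories on which it stays in $\Theta$. Assume $c_1=T_s\max_\Theta|\theta|/d<1$ and put $c_2=(c_1+T_s^2|B|)/(1-c_1)$. The inner controller
\[
u_k=T_s^{-2}B^{-1}\Big(\rho_k-y_k-2T_sv_k-\frac{T_s\theta_k}dJy_k\Big)
\]
gives $y_{k+1}+T_sv_{k+1}=\rho_k+T_s^2Bw_k$. Therefore $\Delta_k=y_k-\rho_{k-2}$ satisfies
\[
\Delta_{k+1}=\frac{T_s\theta_k}dJ(\Delta_k+\rho_{k-2})+T_s^2Bw_{k-1}.
\]
Let the controller carry $\rho_{k-1}$, $\rho_{k-2}$ and $W_z\Delta$ as auxiliary states. The loop is quadratically stable and has the quadratic bound $\norm\Delta\le c_2\norm{(\rho,w)}$. Moreover, $\rho-y=(1-\zz^{-2})\rho-\Delta$, and for $\alpha_z\le0$
\begin{equation}\label{e:delay}
\norm{W_z(1-\zz^{-2})}_\infty\le4\beta_z=4(1+\alpha_z)\norm{W_z}_\infty .
\end{equation}
Proposition \ref{p:3} thus applies with $g_1=4(1+\alpha_z)+c_2$ and $g_2=2+c_2$.

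Take $T_s=0.01$, $\sigma=10^{-3}$ and $\bl=\lambda_N=3$ as in \cite{GSW}. For illustration, choose $|v_t|\le d$, $|B|\le1$ and $\alpha_z=-0.999$. Then (\ref{e:LMI}) is feasible with $\gamma=0.254\,\lambda_N\norm{W_z}_\infty$, and Theorem \ref{t:1} guarantees a gain below $0.36\,\lambda_N\norm{W_z}_\infty$ for independently scheduled vehicles. By Proposition \ref{p:2}, any bound obtained from \cite{GSW} is at least $\lambda_N\norm{W_z}_\infty$. These values are analytic bounds, not simulation results. As in \cite{GSW}, the control effort is not penalized.

\section{Conclusions}\label{s:7}

On fixed undirected graphs, an LMI of single-agent size and a first-order local filter provide event-triggered formation control for independently scheduled LPV agents with a constant control input matrix. Compared with the homogeneous design, the trigger level is retained and the gain grows by less than $\sqrt2$. No local controller achieves a smaller universal factor. The proposed controller contains no pure integrator, so the error for a constant reference is limited through $W_z(1)$ but need not vanish. Directed and switching graphs are not covered.

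\section*{Appendix}

The following lemma replaces the diagonalization of the closed loop. It makes no assumption on how $y$ is generated.

\begin{lem}\label{l:1}
Let $0<\phi\le1$, $\kappa=1+\phi/2$ and $0\le\cM=\cM^\top\le I$. Let $\Omega$ be a causal scalar filter with a causal stable inverse, such that $\operatorname{Re}(1+\Omega^{-1})\ge1/\phi$ on the unit circle. Then $\Phi=\Omega/(1+\Omega)$ is causal and stable with $\norm\Phi_\infty\le\phi$. For all signals $r,y$ and all $T$, the signal $p=\Phi(y+\kappa\cM(r-y))$ satisfies
\begin{equation}\label{e:lem}
(2-\phi)\norm{\Omega\cM(r-y)}_T^2\le2\norm r_T^2+\frac2\kappa\Big(\norm{\Omega(p-y)}_T^2-\norm p_T^2\Big).
\end{equation}
\end{lem}

\noindent\emph{Proof:} By the minimum principle, $\operatorname{Re}\Phi^{-1}\ge1/\phi$ for all $|\zz|\ge1$, including $\zz=\infty$. This gives the first claim.

Put $d=\Omega(r-y)$, $g=\cM d$ and $q=\Omega(p-y)$. From $(1+\Omega)p=\Omega y+\kappa g$ and $\Phi=(1-\Phi)\Omega$ it follows that
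\[
p+q=\kappa g,\qquad p=\Phi r+\frac\phi2(1-\Phi)g-(1-\Phi)(I-\cM)d .
\]
With $d'=(\cM-\cM^2)^{1/2}d$, the bound $\norm\Phi_\infty\le1$ gives
\[
\langle g,(1-\Phi)(I-\cM)d\rangle_T=\langle d',(1-\Phi)d'\rangle_T\ge0 .
\]
Let $b=\Phi^\top g$, where the transpose is that of the Toeplitz matrix on $0,\dots,T$. By (\ref{e:PR}), $\langle g,\Phi g\rangle_T=\langle b,\Phi^{-1}b\rangle_T\ge\norm b_T^2/\phi$. Hence
\[
\langle g,p\rangle_T\le\langle b,r\rangle_T+\frac\phi2\norm g_T^2-\frac12\norm b_T^2\le\frac12\norm r_T^2+\frac\phi2\norm g_T^2 .
\]
Finally, $q=\kappa g-p$ yields
\[
\frac2\kappa\big(\norm q_T^2-\norm p_T^2\big)=2\kappa\norm g_T^2-4\langle g,p\rangle_T\ge(2-\phi)\norm g_T^2-2\norm r_T^2 .
\]
\qed

\medskip
\noindent\emph{Proof of Proposition \ref{p:1}:}
Use the controller (\ref{e:inner}) and the coordinates $\psi=(x,\zeta,\tilde z-\zeta)$. Multiply the first block row and column of (\ref{e:LMI}) by $S^{-1}$. The lower left $3\times3$ block is then the closed-loop map at vertex $l$,
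\[
\big(\psi_k,\;p_k-\rho_k,\;(p_k,w_k)\big)\mapsto\big(\psi_{k+1},\;\bl(\rho_k-y_k),\;\bl\tilde z_k\big).
\]
By a Schur complement, (\ref{e:LMI}) is equivalent to $S>0$ together with (\ref{e:D}) at the vertices for $V=\psi^\top S^{-1}\psi$. Since $B_u$ and $H$ are constant, convex combinations of (\ref{e:LMI}) give (\ref{e:D}) on all of $\Theta$, with a uniform margin.

Conversely, let (\ref{e:D}) hold for a controller with state $x^c$. Append $n_y$ controller states that are reset to zero at each step, and add their squared norm to $V$. The finitely many vertex inequalities are strict. After a small perturbation of $V$, the block that couples $\tilde z$ with $x^c$ may therefore be assumed to have full row rank. Completing the square gives
\[
V=V_1(x,x^c)+(\tilde z-\zeta)^\top P_2(\tilde z-\zeta),\qquad\zeta=Hx+H_cx^c,
\]
where $V_1$ and $P_2$ are positive definite and $H_c$ is surjective. Define $S_2=P_2^{-1}$, and define $S_1>0$ by
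\[
(x,\zeta)^\top S_1^{-1}(x,\zeta)=\min\{V_1(x,x^c):Hx+H_cx^c=\zeta\}.
\]
The minimizer is linear in $(x,\zeta)$. At vertex $l$, apply the given controller to this minimizer to obtain $u_k$ and $x^c_{k+1}$, and put
\[
\zeta_k'=H(A^lx_k+B_uu_k)+H_cx^c_{k+1}.
\]
This defines $F^l$ and $D^l$, and (\ref{e:inner}) gives $\zeta_{k+1}=Hx_{k+1}+H_cx^c_{k+1}$. Thus $\psi^\top S^{-1}\psi$ equals $V$ before the step and is at most $V$ after it. It satisfies (\ref{e:D}) at every vertex, so (\ref{e:LMI}) holds with $K^l=F^lS_1$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t:1}:}
The identity
\begin{equation}\label{e:id}
|b+c^2a|^2-c^2|a+b|^2=(1-c^2)\big(|b|^2-c^2|a|^2\big)
\end{equation}
for vectors $a,b$ and a scalar $c$ is used twice. Put $W=\bl W_z/\gamma$, $\cM=\cL/\bl$ and $\bar\eta=\cM(r-y)$, so that $W\bar\eta=z/\gamma$.

\emph{Step 1: One agent.} Inequality (\ref{e:D}) holds with $V=\psi^\top S^{-1}\psi$. The choice $\psi_k=0$, $p_k=0$, $w_k=0$, $\rho_k\neq0$ shows that $\epsilon<1$.

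Write $\xi=(1-\epsilon^2)\rho+\epsilon^2y$, as in (\ref{e:outer}). Apply (\ref{e:id}) with $a=\rho-y$, $b=p-\rho$, $c=\epsilon$, and divide (\ref{e:D}) by $\gamma^2$. With $\tilde z_0=0$, $\hat V=V/\gamma^2$ and some $\delta_0>0$, this gives
\begin{equation}\label{e:D2}
\hat V_{k+1}-\hat V_k+\delta_0|\psi_k|^2+|(W(p-y))_k|^2+\nu\epsilon^2|p_k-y_k|^2\le|p_k|^2+|w_k|^2+\nu|p_k-\xi_k|^2
\end{equation}
for arbitrary inputs $p,w,\xi$.

\emph{Step 2: The filter.} The pole and the zero of $\Omega$ lie in the open unit disk. On the unit circle,
\begin{equation}\label{e:fac}
|\Omega|^2=|W|^2+\nu\epsilon^2 .
\end{equation}
Indeed, after multiplication by $|\zz+\alpha_z|^2$, both sides are affine in $\operatorname{Re}\zz$ and agree at $\zz=\pm1$.

The choice $\psi_0=0$, $w_0=0$, $\xi_0=p_0$ in (\ref{e:D2}) gives $\nu\epsilon^2\le1$. For $\psi_0=0$, $\xi=0$ and $w=0$, the output $y$ vanishes, and summing (\ref{e:D2}) gives $\norm{\Omega p}^2\le(1+\nu)\norm p^2$ for all $p\in\ell_2$. Therefore $\norm\Omega_\infty^2\le1+\nu\le2/\epsilon^2$.

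The function $\Omega^{-1}$ is a real M\"obius map or a constant. It maps the unit circle to the circle whose diameter joins the positive numbers $1/\Omega(\pm1)$. Hence
\[
\operatorname{Re}\Omega^{-1}\ge\frac{\epsilon}{\sqrt2}\ge\frac{2\epsilon}3=\frac1\phi-1,
\]
and Lemma \ref{l:1} applies.

\emph{Step 3: Finite horizons.} Take a network trajectory and define, for the analysis only, $p=\Phi(y+\kappa\bar\eta)$. For each agent separately, keep the inputs $p^i,w^i,\xi^i$ up to time $T$, set them to zero afterwards, and sum (\ref{e:D2}) over all $k\ge0$. The continued signal $p^i-y^i$ is in $\ell_2$, so (\ref{e:fac}) and Parseval's identity apply. Truncating the left side and adding over the agents gives
\begin{equation}\label{e:sum}
\norm{\Omega(p-y)}_T^2-\norm p_T^2+\delta_0\norm{(x,\zeta)}_T^2\le\norm w_T^2+\nu\norm{p-\xi}_T^2+\sum_i\hat V^i_0 .
\end{equation}
No relation between the scheduling sequences is needed here.

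Next, truncate $\Omega\bar\eta$ after time $T$ and apply $\Omega^{-1}$. The result is in $\ell_2$ and agrees with $\bar\eta$ up to time $T$. Hence (\ref{e:fac}) gives
\begin{equation}\label{e:low}
\gamma^{-2}\norm z_T^2+\nu\epsilon^2\norm{\bar\eta}_T^2\le\norm{\Omega\bar\eta}_T^2 .
\end{equation}

\emph{Step 4: The estimation error.} By (\ref{e:ETC}), $|e_k|\le\epsilon|\hat\eta_k|/\bl\le\epsilon(|h_k|+|e_k|/2)$, so that $|e_k|/2\le\hat\epsilon|h_k|$. Since $\bar\eta-h=(\cM-\frac12I)e$ and $|\cM-\frac12I|\le\frac12$, it follows that $|\bar\eta_k-h_k|\le\hat\epsilon|h_k|$. Now (\ref{e:id}) with $a=h_k$, $b=\bar\eta_k-h_k$, $c=\hat\epsilon<1$ gives
\begin{equation}\label{e:h}
|\bar\eta_k-(1-\hat\epsilon^2)h_k|\le\hat\epsilon|\bar\eta_k| .
\end{equation}
Let $\xi^0$ be the free response of the filters in (\ref{e:outer}) to their initial states. Then $p-\xi=\kappa\Phi(\bar\eta-(1-\hat\epsilon^2)h)-\xi^0$, and
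\begin{equation}\label{e:n}
\norm{p-\xi}_T\le\kappa\phi\hat\epsilon\norm{\bar\eta}_T+\norm{\xi^0}.
\end{equation}
For $0<\epsilon<1$,
\[
\frac{2\kappa}{2-\phi}=\frac{9+4\epsilon}{3+4\epsilon}\le3-\epsilon<\Big(2-\frac\epsilon3\Big)^2\le(2-\epsilon)^2\Big(1+\frac{2\epsilon}3\Big)^2=\frac{\epsilon^2}{\phi^2\hat\epsilon^2},
\]
that is,
\begin{equation}\label{e:margin}
2\kappa\phi^2\hat\epsilon^2<(2-\phi)\epsilon^2 .
\end{equation}

\emph{Step 5: Gain and stability.} Insert (\ref{e:sum}), (\ref{e:low}) and (\ref{e:n}) into (\ref{e:lem}). By (\ref{e:margin}), the term $\norm{\bar\eta}_T^2$ has a strictly larger coefficient on the left than on the right. Part of this margin absorbs the cross term with $\norm{\xi^0}$. As $2/\kappa\le2$,
\[
\frac{2-\phi}{\gamma^2}\norm z_T^2+\delta_1\big(\norm{\bar\eta}_T^2+\norm{(x,\zeta)}_T^2\big)\le2\norm f_T^2+C_1|X_0|^2 ,
\]
where $\delta_1,C_1>0$ do not depend on $T$, $N$, the graph or the scheduling. For $X_0=0$ this is the gain bound, because $2/(2-\phi)=(6+4\epsilon)/(3+4\epsilon)$.

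For $f=0$, the same inequality and (\ref{e:h}) bound the $\ell_2$ norm of the input of the stable filters (\ref{e:outer}), and thus of their states, by a multiple of $|X_0|$. The argument can be started at any time. Hence $E_k=\sum_{j\ge k}|X_j|^2\le C_2|X_k|^2$ for a constant $C_2>1$. It follows that $E_{k+1}\le(1-1/C_2)E_k$ and $|X_k|^2\le C_2(1-1/C_2)^k|X_0|^2$. \qed

\medskip
\noindent\emph{Proof of Proposition \ref{p:2}:}
(a) The leading block shows that $G^l$ and $G^l_x$ are invertible. Use $G+G^\top-S\le G^\top S^{-1}G$, a congruence with $(G^l)^{-1}$ and a Schur complement. This gives (\ref{e:D}) with $\mu=1$ at the vertices, and on $\Theta$ by convexity. Now apply Proposition \ref{p:1}.

(b) Delete from the LMI of \cite{GSW} the rows and columns that belong to $\zeta_k$, $\zeta_{k+1}$, $e$ and $\hat\eta$. The remaining principal submatrix is positive definite. In open loop, $\zeta$ enters neither the equation of $x$ nor that of $\tilde z$. The state transition block of the submatrix is therefore
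\[
\begin{bmatrix}A^l+B_uK_x^l(G_x^l)^{-1}&0\\-\beta_zC_y^l&-\alpha_zI\end{bmatrix}\operatorname{diag}(G_x^l,G_2^l),
\]
and its output block is $[0\;\,\lambda_NI]\operatorname{diag}(G_x^l,G_2^l)$. The operations of part (a) show that each agent with the stated feedback is quadratically stable and satisfies $\lambda_N\norm{W_z(r^i-y^i)}\le\gamma\norm{(r^i,w^i)}$. Adding the squares and using $|\cL|=\lambda_N$ proves (b).

(c) In (b) take $w=0$, so that $y=0$ and $z=W_z\cL r$. \qed

\medskip
\noindent\emph{Proof of Proposition \ref{p:3}:}
Rescale so that $\bl\norm{W_z}_\infty=1$. Choose $c\in(\epsilon g_2,1)$ with $(g_1+c)/(1-c)<\gamma$, and set
\[
\mu=\frac{(g_1+c)(1+g_1)}{c(1-c)}.
\]
Split $\bl\tilde z=z'+z''$, where $z'=\bl W_z(\rho-y)$ is treated as a further controller state and $z''=\bl W_z(p-\rho)$. The bound $\norm{z''}\le\norm{p-\rho}$ is quadratic by the bounded real lemma.

Add the dissipation inequalities for $z'$, $z''$ and $\rho-y$ with the weights $(g_1+c)/g_1$, $(g_1+c)/c$ and $\mu\epsilon^2$. The coefficient of $|(\rho,w)|^2$ in the sum is less than $(g_1+c)g_1+\mu c^2=(g_1+c)^2/(1-c)$. Now use
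\[
|z'+z''|^2\le(g_1+c)\Big(\frac{|z'|^2}{g_1}+\frac{|z''|^2}c\Big),\qquad|(\rho,w)|^2\le\frac{|(p,w)|^2}{1-c}+\frac{|p-\rho|^2}c .
\]
The result is the non-strict form of (\ref{e:D}), with coefficients on the right that are strictly below $\gamma^2$ and $\mu$. Adding a small multiple of a quadratic Lyapunov function of the loop, including the filters, makes $V$ positive definite and the inequality strict. Proposition \ref{p:1} completes the proof. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t:2}(a):}
The first inequality holds by definition. Let a centralized controller have gain at most $\gamma>0$ under homogeneous scheduling, and let $n$ be a unit eigenvector of $\cL$ for $\lambda_N$.

A single agent with command $p$ can run this controller on a virtual network, which is scheduled by the agent's own parameter and has the reference $n\otimes p$. The component of the virtual state along $n$ is the agent's real state, and the agent applies the component of the input along $n$. The orthogonal components are simulated without disturbance. The result is a trajectory of the homogeneous network with disturbance $n\otimes w$, whose performance output has the component $\lambda_NW_z(p-y)$ along $n$.

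Put $\Omega=\lambda_N\zz W_z/\gamma$. Since $z_{T+1}$ depends only on inputs up to time $T$,
\begin{equation}\label{e:single}
\norm{\Omega(p-y)}_T^2\le\norm p_T^2+\norm w_T^2
\end{equation}
for every scheduling sequence. The filter $\Omega^{-1}$ is a positive multiple of $1+\alpha_z\zz^{-1}$, so Lemma \ref{l:1} applies with $\phi=1$ and $\cM=\cL/\lambda_N$.

Let every agent use the above controller with $p^i=\Phi(y^i+\frac32\hat\eta^i/\lambda_N)$. This is a local controller. Adding (\ref{e:single}) over the agents and using (\ref{e:lem}) gives $\gamma^{-2}\norm z_{T+1}^2\le2\norm r_T^2+\frac43\norm w_T^2$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t:2}(b):}
Let $\beta>0$ be small and $N$ large. Set
\[
a=1-\beta^2,\qquad b=a+\beta>1,\qquad W_z=\frac\beta{\zz-a},\qquad\cL=I-\frac1N\mathbf 1_N\mathbf 1_N^\top .
\]
Then $\norm{W_z}_\infty=1/\beta$. Choose $\tau\in[1-\beta,1)$ so close to one that
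\begin{equation}\label{e:tau}
1+\frac{16N(1-\tau^2)}{b^2-1}\le(1+\beta)\tau^2 .
\end{equation}
Let $\Theta$ be a polytope of $2\times3$ matrices that contains the ball $|\theta|\le\tau$ and lies in the open ball $|\theta|<1$. The agent is
\[
v_k=u_{k-2},\qquad\begin{bmatrix}q_{k+1}\\m_{k+1}\end{bmatrix}=\theta_k\begin{bmatrix}v_k\\m_k\\w_k\end{bmatrix},\qquad y_k=v_k-\frac{q_k-aq_{k-1}}\beta ,
\]
with state $x_k=(u_{k-1},v_k,m_k,q_k,q_{k-1})$. It has the form (\ref{e:agent}). All constants in the $O(\cdot)$ terms below are absolute.

\emph{Step 1: Upper bounds.} With $u=\rho$, the state matrix is triangular and its diagonal entries are uniformly less than one in modulus. The agent is thus quadratically stable, and
\[
W_z(\rho-y)=W_z(1-\zz^{-2})\rho+\zz^{-1}q .
\]
The form $|x|^2$ certifies $\norm{\zz^{-1}q}\le\norm{(\rho,w)}$. With (\ref{e:delay}) this gives the quadratic bound $\norm{W_z(\rho-y)}\le(1+4\beta)\norm{(\rho,w)}$. Quadratic stability provides a finite $g_2$. By Proposition \ref{p:3}, (\ref{e:LMI}) is feasible for every $\gamma>1+4\beta$ and sufficiently small $\sigma$.

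The local controller $u^i=y^i+\hat\eta^i$ gives $\cL u=\cL r$. Under homogeneous scheduling, each mode orthogonal to $\mathbf 1_N$ is then the loop just considered, so the gain is at most $1+4\beta$.

For the lower bound, fix any local controller with gain at most $\Gamma$ under heterogeneous scheduling. It suffices to treat $\Gamma\le\sqrt2$. The input constructed below has two parts of about equal energy. The first part is invisible in $\hat\eta$, and the effects of the two parts on $z$ add in amplitude.

\emph{Step 2: A finite gain bounds the internal signals.} Every network trajectory from rest satisfies
\begin{equation}\label{e:int}
|(v_k^i,m_k^i)|^2\le8\norm f_{k-1}^2 .
\end{equation}
To see this, set $f$ to zero from time $k$ on. Compare two continuations that differ only in the sign of $\theta^i_k$, chosen such that $q^i_{k+1}=\pm\tau|(v^i_k,m^i_k)|$. The inputs $u_k,u_{k+1},\dots$ do not affect $y$ before time $k+2$. The two values of $z_{k+2}$ therefore differ by a vector of length $2\tau\sqrt{1-1/N}\,|(v^i_k,m^i_k)|$. One of them has at least half this length. As $\tau^2(1-1/N)\ge1/4$ and $\Gamma^2\le2$, (\ref{e:int}) follows.

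Call a trajectory of one agent \emph{isolated} if its controller receives $\hat\eta=0$. If $r=0$ and all agents have the same $\theta$ and $w$, they all follow the same isolated trajectory. Hence every isolated trajectory from rest satisfies
\begin{equation}\label{e:iso}
v_k^2+m_k^2\le8N\norm w_{k-1}^2 .
\end{equation}
In particular, the isolated trajectory with $\theta=0$ and $w=0$ is zero.

\emph{Step 3: An isolated trajectory of small energy.} Enforce $q_{k+1}=b^{k+1}$ for $k\ge0$ as follows. Take the smallest $w_k\ge0$ with $\tau|(v_k,m_k,w_k)|\ge b^{k+1}$. Then take $\theta_k$ of rank one and norm $\tau$ such that
\begin{equation}\label{e:bal}
q_{k+1}=b^{k+1},\qquad q_{k+1}^2+m_{k+1}^2=\tau^2(v_k^2+m_k^2+w_k^2).
\end{equation}
If $w_k>0$, then $m_{k+1}=0$. This happens infinitely often, since otherwise (\ref{e:iso}) and (\ref{e:bal}) would bound $q$.

Let $T$ be a large time with $w_T>0$, and put
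\[
Q=\sum_{k=0}^Tb^{2k+2},\qquad R=b^T\sqrt{2/\beta}.
\]
Since $w_k^2\le2b^{2k+2}$, (\ref{e:iso}) gives $\norm m_T^2\le16NQ/(b^2-1)$. Sum (\ref{e:bal}) over $k=0,\dots,T$, and use $m_0=m_{T+1}=0$ and (\ref{e:tau}):
\[
\norm{(v,w)}_T^2=\tau^{-2}\big(Q+(1-\tau^2)\norm m_T^2\big)\le(1+\beta)Q .
\]
The output is $y_0=v_0$, $y_1=v_1-b/\beta$ and $y_k=v_k-b^{k-1}$ for $k\ge2$. Moreover, $Q\le b^{2T+4}/(b^2-1)=(1+O(\beta))R^2/4$. For sufficiently large $T$ it follows that
\begin{equation}\label{e:first}
\norm{(y,w)}_T\le\big(\sqrt{1+\beta}+1\big)\sqrt Q+b/\beta\le(1+O(\beta))R .
\end{equation}

\emph{Step 4: The input of the network.} For $k<T$, give agent 1 the values $\theta_k,w_k$ of Step 3, and give all other agents zero. At $k=T$, set all $\theta^i_T$ and $w^i_T$ to zero. For $k\le T$, let $r_k^1$ be the output $y_k$ of Step 3, and let $r^i_k=0$ for $i>1$.

By induction, $r_k=y_k$ and $\hat\eta_k=0$ in the network for $k\le T$, so every agent follows its isolated trajectory up to time $T$. With the stacked signal $\tilde z=W_z(r-y)$,
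\[
\tilde z_{T+1}=0,\qquad q_T=(b^T,0,\dots,0),\qquad q_{T+1}=0 .
\]
Let $n$ be the normalized first column of $\cL$. It satisfies $\cL n=n$, and its first entry is $n_1=\sqrt{1-1/N}$. Let
\[
\chi=\frac{1+\sqrt{1-4a\beta/\tau}}{2a}=1-\beta+O(\beta^2),
\]
which solves $\beta-\tau\chi+\tau a\chi^2=0$. For $k>T$, set $w_k=0$ and schedule all agents such that $q_{k+1}=\tau v_k$ and $m_{k+1}=0$. Apply the reference
\[
r_{T+1+j}=-R\sqrt{1-\chi^2}\,\chi^j\,n,\qquad j\ge0 .
\]
This part has energy $R^2$, so (\ref{e:first}) gives $\norm f^2\le(2+O(\beta))R^2$.

\emph{Step 5: The output.} The scalar signal $d_k=n^\top(\tilde z_k-q_{k-1})$ satisfies
\[
d_{k+1}=ad_k+\beta n^\top(r_k-v_k),\qquad d_{T+1}=-n_1b^T,\qquad d_{T+2}=n^\top z_{T+2}.
\]
It is bounded by (\ref{e:int}). For $k>T$ one has $n^\top z_{k+2}=d_{k+2}+\tau n^\top v_k$. Eliminating $v_k$ gives
\[
\beta n^\top z_{k+2}=\beta d_{k+2}-\tau d_{k+1}+\tau ad_k+\tau\beta n^\top r_k .
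\]
Multiply this equation at $k=T+1+j$ by $\chi^j$ and sum over $j\ge0$. By the choice of $\chi$, the coefficient of $d_{T+2}$ is $-\beta/\chi$, and all later values of $d$ cancel. Thus
\[
\beta\sum_{j\ge-1}\chi^jn^\top z_{T+3+j}=-\tau an_1b^T-\frac{\tau\beta R}{\sqrt{1-\chi^2}} .
\]
By the Cauchy--Schwarz inequality, the left side is at most $\beta\norm z/(\chi\sqrt{1-\chi^2})$ in modulus. Hence
\[
\norm z\ge\tau\chi R\left(an_1\sqrt{\frac{1-\chi^2}{2\beta}}+1\right)\ge\big(2-O(\beta+1/N)\big)R .
\]
Therefore $\Gamma\ge\norm z/\norm f\ge\sqrt2-O(\beta+1/N)$. The agent and the graph were fixed before the controller. Choosing $\beta$ small and $N$ large proves (b). \qed

\end{document}
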